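# A One-Third Law for Block-Coordinate Optimal Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BCOS methods of Jiang and Xiao approximate an ideal rule: choose the block-coordinate stepsizes that minimize the expected squared distance to the solution after one step. The approximation lets the signal fractions of all coordinates follow one schedule. We ask whether the ideal rule itself makes them do so.

We prove that it does, for all admissible noise distributions, if and only if the Hessian satisfies a sign aiming condition. In that case, the signal fractions of each coordinate over $T$ steps sum to $(\frac13+o(1))\log T$ almost surely. The constant is independent of the condition number and the noise correlations, and it is one third of the Cramér–Rao level. If aiming fails, coordinates can converge at different polynomial rates, with exponents given by a quadratic program. Even then, the regret is asymptotically at most one third of the worst-case Cramér–Rao regret. For an isotropic block of size $d$, the squared error has an inverse chi-square limit whose mean is $d/(d+2)$ times the Cramér–Rao bound.

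**Keywords:** stochastic approximation, block-coordinate stepsizes, signal fraction, aiming condition, superefficiency.

## 1. Introduction

Let $F(x)=\mathbf E_\xi[f(x,\xi)]$ be an objective on $\mathbf R^n$ with minimizer $x_*$. Stochastic approximation (Robbins and Monro, 1951) searches for $x_*$ using unbiased gradients $g_t=\nabla f(x_t,\xi_t)$, computed from independent copies $\xi_t$ of $\xi$. When the coordinates are split into $m$ blocks with separate stepsizes, the update is

$$x_{t+1,k}=x_{t,k}-\gamma_{t,k}\,g_{t,k},\qquad k=1,\dots,m. \tag{1}$$

This paper determines the long-run behavior of (1) when every stepsize is optimal for the current step.

### 1.1 Optimal stepsizes and signal fractions

Write $e_t=x_t-x_*$, and let $\mathbf E_t$ denote expectation given $\xi_0,\dots,\xi_{t-1}$. Jiang and Xiao (2025) start from the stepsizes that minimize $\mathbf E_t\|e_{t+1}\|^2$:

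$$\widehat\gamma_{t,k}=\frac{\langle e_{t,k},\mathbf E_t g_{t,k}\rangle}{\mathbf E_t\|g_{t,k}\|^2}
=\frac{\|e_{t,k}\|\cos\theta_{t,k}\,\sqrt{\rho_{t,k}}}{\sqrt{\mathbf E_t\|g_{t,k}\|^2}},
\qquad \rho_{t,k}=\frac{\|\mathbf E_t g_{t,k}\|^2}{\mathbf E_t\|g_{t,k}\|^2}. \tag{2}$$

Here $\theta_{t,k}$ is the angle between $e_{t,k}$ and $\mathbf E_tg_{t,k}$, and $\rho_{t,k}$ is the *signal fraction*. They replace the second numerator by a schedule shared by all blocks, and they estimate the denominator online. This yields RMSprop and close relatives of Adam. Their convergence theory concerns the scheduled methods and rests on an *aiming condition*. For (2) itself, they establish a one-step contraction.

The replacement raises a question about the rule being approximated:

> Along the trajectory generated by (2), do the distances and signal fractions of all coordinates decay at a common rate? If so, at what rate?

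There is a classical benchmark for the answer. Under Gaussian noise, a convergent method that sees only gradients has $\sum_{t<T}\rho_{t,k}\ge(1-o(1))\log T$ for almost every $x_*$ (Appendix A.2). We call this the Cramér–Rao level.

Special cases of (2) have appeared before. Schaul et al. (2013) derived it for separable quadratics and proved almost sure convergence. With one block and a quadratic objective, it is the Polyak learning rate of Oberman and Prazeres (2019). They proved an $O(1/t)$ mean-square bound with leading constant at least $\sigma^2/\mu^2$, where $\sigma^2$ is the total noise variance and $\mu$ the strong convexity parameter. Gower et al. (2025) and Collins-Woodfin et al. (2024) study related scalar rules. Wu et al. (2018) analyze greedy deterministic schedules, which do not condition on the iterate. To our knowledge, no exact asymptotic constant or limit law was known for (2) in fixed dimension, even for $n=1$.

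### 1.2 Contributions and outline

- In Section 2, we relate the convergence exponent of each block to its accumulated signal and prove an averaging lemma.
- In Sections 3.1–3.3, we answer the question. The law $\sum_{t<T}\rho_{t,k}\sim\frac13\log T$ holds for all noise distributions **if and only if** a sign aiming condition holds. When it fails, we find open sets of initial points from which the coordinates have different, explicit exponents.
- In Section 3.4, we bound the regret for arbitrary blocks, without the sign aiming condition. For single coordinates, the constant $\sigma^2/\mu^2$ improves to the sharp value $\sigma^2/(3\mu^2)$ in logarithmic average.
- In Section 3.5, we find the limit law and exact mean-square error of the last iterate on isotropic blocks.

**Scope.** Rule (2) uses $x_*$, which is why it can beat the Cramér–Rao level. Our results describe the ideal behind BCOS and do not provide an implementable optimizer. We do not treat momentum or weight decay.

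### 1.3 Notations

Throughout, $x_t$ is generated by (1)–(2) from a deterministic $x_0$, with the convention $0/0=0$. Block $k$ has size $n_k$. We write

$$D_t=\|e_t\|^2,\qquad G_t=\nabla F(x_t),\qquad M_{t,k}=\mathbf E_t\|g_{t,k}\|^2.$$

For a set $S$ of blocks, $e_{t,S}$ is the corresponding subvector. Positive constants $c,C$ may change from line to line.

A block with $e_{t,k}=0$ never moves again. We call block $k$ *active* on a sample path if $e_{t,k}\ne0$ for all $t$. If $e_{0,k}\neq0$ and the law of $\nabla_kf(x,\xi)$ has no atoms for any $x$, then block $k$ is active almost surely.

## 2. Dynamics of the optimal stepsizes

The following two assumptions are in force throughout. They do not require convexity.

**Assumption 1.** $F$ is continuously differentiable, and $\nabla F$ is differentiable at $x_*$ with Hessian $A$. For some $\mu>0$ and all $x$,
$$\langle x-x_*,\nabla F(x)\rangle\ge\mu\|x-x_*\|^2.$$
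In particular, $A\succeq\mu I$.

**Assumption 2.** For all $x$, $\mathbf E\|\nabla f(x,\xi)\|^2\le C(1+\|x-x_*\|^2)$. For some $\nu\in(0,1)$, the moment $\mathbf E\|\nabla f(x,\xi)\|^{2+\nu}$ is bounded near $x_*$. The covariance of $\nabla f(x,\xi)$ is continuous at $x_*$, where its value $\Sigma$ has diagonal blocks with $\sigma_k^2:=\operatorname{Tr}\Sigma_{kk}>0$.

### 2.1 One-step expansion

Define
$$u_{t,k}=\frac{e_{t,k}}{\|e_{t,k}\|},\qquad b_{t,k}=\frac{\langle u_{t,k},G_{t,k}\rangle}{M_{t,k}},\qquad \pi_{t,k}=b_{t,k}^2M_{t,k}.$$
For an active block, $\pi_{t,k}=\rho_{t,k}\cos^2\theta_{t,k}$. The update is multiplicative:

$$\|e_{t+1,k}\|^2=\|e_{t,k}\|^2(1+X_{t,k}),\qquad X_{t,k}=-2b_{t,k}\langle u_{t,k},g_{t,k}\rangle+b_{t,k}^2\|g_{t,k}\|^2,$$

and $\mathbf E_tX_{t,k}=-\pi_{t,k}$.

For a probability vector $q$ known at time $t$, put
$$X=\sum_kq_kX_{t,k},\qquad X'=-2\sum_kq_kb_{t,k}\langle u_{t,k},g_{t,k}\rangle,\qquad \zeta_t=\max_{k:\,q_k>0}|b_{t,k}|\,\|g_{t,k}\|.$$
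Then $|X'|\le2\zeta_t$ and $0\le X-X'\le\zeta_t^2$. For a fixed real $p$ and $\zeta_t\le1/4$, Taylor's formula gives

$$\begin{aligned}
(1+X)^p&=1+pX+\tfrac12p(p-1)X'^2+O(\zeta_t^{2+\nu}),\\
-\log(1+X)&=-X+\tfrac12X'^2+O(\zeta_t^{2+\nu}).
\end{aligned}\tag{3}$$

We use two choices of $q$. A unit vector describes one block. The weights $q_k=\|e_{t,k}\|^2/D_t$ give $D_{t+1}=D_t(1+X)$. For these weights, let $\bar\pi_t=\sum_kq_k\pi_{t,k}$. The Jensen and Cauchy–Schwarz inequalities yield

$$\mathbf E_tX=-\bar\pi_t,\qquad \mathbf E_tX'^2\le4\bar\pi_t,\qquad
\bar\pi_t\ge\frac{\langle e_t,G_t\rangle^2}{D_t\sum_kM_{t,k}}\ge\frac{cD_t}{1+D_t}. \tag{4}$$

Finally, there is $\varepsilon_0\in(0,1)$ such that $D_t\le\varepsilon_0$ implies

$$c\le M_{t,k}\le C,\qquad b_{t,k}^2\le CD_t,\qquad \mathbf E_t\zeta_t^{2+\nu}\le CD_t^{1+\nu/2}. \tag{5}$$

**Lemma 1.** *Almost surely, $\sum_tD_t^{1+\nu/2}<\infty$, and hence $x_t\to x_*$. The family $\{tD_t\}$ is uniformly integrable.*

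*Proof.* Let $p=1+\nu/2$ and $V_t=\min\{D_t^p,\varepsilon_0^{p-1}D_t\}$. For this $p$, the first expansion in (3) also holds when $\zeta_t>1/4$, because $0\le1+X\le(1+\zeta_t)^2$. If $0<D_t\le\varepsilon_0$, then (4) and (5) give
$$\mathbf E_tD_{t+1}^p\le D_t^p\bigl(1-p(1-\nu)\bar\pi_t+CD_t^p\bigr)\le D_t^p(1-cD_t),$$
after decreasing $\varepsilon_0$ if necessary. If $D_t>\varepsilon_0$, then (4) gives $\mathbf E_tD_{t+1}\le(1-c)D_t$. In all cases,
$$\mathbf E_tV_{t+1}\le V_t-c\,\psi(V_t),\qquad \psi(v)=\int_0^v\min\{w^{1/p},1\}\,dw.$$

Since $\psi$ is convex, $a_t=\mathbf EV_t$ satisfies $a_{t+1}\le a_t-c\psi(a_t)$. Thus $a_t\to0$, and eventually $a_{t+1}^{-1/p}\ge a_t^{-1/p}+c$ unless $a_{t+1}=0$. Hence $\mathbf EV_t=O(t^{-p})$. This is summable, which proves the first claim. The second follows from $\mathbf E[(tD_t)^p;D_t\le\varepsilon_0]\le C$ and $\mathbf E[tD_t;D_t>\varepsilon_0]\to0$. ∎

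### 2.2 Rates of convergence

Define
$$\omega_{t,k}=1+\frac{2\,\mathbf E_t\langle u_{t,k},g_{t,k}\rangle^2}{M_{t,k}}\in[1,3].$$
For an active single coordinate, $\omega_{t,k}\pi_{t,k}=3\rho_{t,k}$. One unit of this factor comes from the expected contraction, and two come from the concavity of the logarithm.

**Lemma 2.** *Almost surely on the event that some block is active:*

1. *$\log(1/D_T)\sim\log T$;*
2. *$\sum_{T'\le t<T}D_t\le C\log(T/T')+o(\log T)$, uniformly over $1\le T'\le T$;*
3. *every active block satisfies $\log\|e_{T,k}\|^{-2}=\sum_{t<T}\omega_{t,k}\pi_{t,k}+o(\log T)$.*

The proof uses two standard facts about adapted variables with $\mathbf E_tY_t=0$ (Hall and Heyde, 1980, Chapter 2):

- **(M1)** For $p\in[1,2]$, the series $\sum_tY_t$ converges almost surely on the event $\{\sum_t\mathbf E_t|Y_t|^p<\infty\}$.
- **(M2)** If the conditional variances are finite, then $\sum_{t<T}Y_t=o\bigl(\sum_{t<T}\mathbf E_tY_t^2\bigr)+O(1)$ almost surely.

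*Proof of Lemma 2.* Let $R_T=\sum_{t<T}D_t$. By Lemma 1, only finitely many steps have $D_t>\varepsilon_0$. We omit them, at a cost of $O(1)$.

By (5) and Lemma 1, the nonnegative variables $\zeta_t^{2+\nu}$ have summable conditional means, so they are summable almost surely. Thus (3) eventually applies, with summable remainders.

Let $Z_t=-X+\frac12X'^2$, for either choice of $q$. Its linear part $-X'$ has conditional variance $O(D_t)$. The remaining part is $O(\zeta_t^2)$, so its conditional moments of order $1+\nu/2$ are summable. Applying (M2) to the first part and (M1) to the second, we obtain

$$-\sum_{t<T}\log(1+X)=\sum_{t<T}\mathbf E_tZ_t+o(R_T)+O(1) \tag{6}$$

whenever no factor $1+X$ vanishes.

First take $q_k=\|e_{t,k}\|^2/D_t$, and put $H_T=\sum_{t<T}\mathbf E_tZ_t$. By (4), $\bar\pi_t\le\mathbf E_tZ_t\le3\bar\pi_t$. Hence $cD_t\le H_{t+1}-H_t\le CD_t$ for large $t$. Since $D_T\to0$, equation (6) forces $R_T\to\infty$ and $\log(1/D_T)\sim H_T$. Consequently,
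$$H_{t+1}-H_t=\exp\bigl(-(1+o(1))H_t\bigr).$$

For every $\epsilon\in(0,1)$, the increments of $\exp((1+\epsilon)H_t)$ therefore tend to infinity, and those of $\exp((1-\epsilon)H_t)$ tend to zero. So $H_T\sim\log T$, which gives the first claim. The second follows from $R_T-R_{T'}\le C(H_T-H_{T'})+O(1)$.

For the third claim, let $q$ be the $k$th unit vector in (6). Then $\mathbf E_tZ_t=\omega_{t,k}\pi_{t,k}$, and $R_T=O(\log T)$. ∎

### 2.3 Averaging in logarithmic time

By Lemma 2, a block that keeps pace with the total error accumulates $\omega_{t,k}\pi_{t,k}$ at rate one per unit of $\log t$. The difficulty is that the set of such blocks may keep changing. The next lemma handles this with a fluid limit, in the manner of Dai (1995). The underlying principle, that surviving components have zero average growth rate, comes from stochastic population models (Schreiber et al., 2011; Hening and Nguyen, 2018).

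**Lemma 3.** *Fix a path on which the conclusions of Lemma 2 hold, and let $0\le\phi_t=O(D_t)$. Suppose that for each set $S$ of active blocks there are constants $a_k^S\ge0$ with $\sum_{k\in S}a_k^S\le\beta$ such that*

$$\phi_t\le\sum_{k\in S}a_k^S\,\omega_{t,k}\pi_{t,k}+O\bigl(\|e_t\|\,\|e_{t,S^c}\|\bigr)+o(D_t). \tag{7}$$

*Then $\limsup_{T\to\infty}(\log T)^{-1}\sum_{t<T}\phi_t\le\beta$.*

*Proof.* For $v\in[0,1]$, set
$$\Phi^T(v)=\frac1{\log T}\sum_{t<T^v}\phi_t,\qquad L_k^T(v)=\frac1{\log T}\sum_{t<T^v}\omega_{t,k}\pi_{t,k}.$$
These functions are nondecreasing, and they are uniformly bounded by Lemma 2(2). By Helly's theorem, they converge pointwise to limits $\Phi$ and $L_k$ along some sequence of $T$ that realizes the limsup. The same bound shows that the limits are Lipschitz and vanish at zero. For active $k$, Lemma 2 and $\|e_{t,k}\|^2\le D_t$ give $L_k(v)\ge v$.

Fix $v\in(0,1)$ at which all the limits are differentiable, and let
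$$S=\{k\text{ active}:L_k(v)=v\}.$$
For $k\in S$, the function $w\mapsto L_k(w)-w$ has a minimum at $v$. Thus $L_k'(v)=1$.

Take $h\in(0,1-v)$ so small that $L_k(v)>v+2h$ for every active $k\notin S$. By Lemma 2(3), for large $T$ in our sequence,
$$\|e_{t,k}\|^2\le T^{-v-2h}\qquad\text{for }k\notin S\text{ and }T^v\le t<T^{v+h}.$$
This also holds for inactive blocks, which are eventually zero.

Over this window, $\sum_t\|e_{t,S^c}\|^2\le mT^{-h}$ and $\sum_tD_t=O(\log T)$. By Cauchy–Schwarz, the error terms in (7) sum to $o(\log T)$. Hence
$$\Phi(v+h)-\Phi(v)\le\sum_{k\in S}a_k^S\bigl(L_k(v+h)-L_k(v)\bigr).$$
Dividing by $h$ and letting $h\to0$ gives $\Phi'(v)\le\beta$. This holds for almost every $v$, so $\Phi(1)\le\beta$. ∎

## 3. Convergence analysis

In Sections 3.1–3.3, every block is a single coordinate. The iteration becomes
$$e_{t+1,k}=e_{t,k}\bigl(1-G_{t,k}\,g_{t,k}/M_{t,k}\bigr).$$
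It commutes with any invertible rescaling of the coordinates, which also preserves the signal fractions and both assumptions. Replacing $x_k$ by $\sigma_kx_k$, we may therefore take $\sigma_k=1$ in the proofs.

### 3.1 Aiming condition

The condition that decides our question is

$$\sum_{k=1}^n\sigma_k\,e_k\operatorname{sign}\bigl((Ae)_k\bigr)\ge0\qquad\text{for all }e\in\mathbf R^n. \tag{8}$$

After the rescaling, it reads $\langle e,\operatorname{sign}(Ae)\rangle\ge0$. This is the sign aiming condition of Jiang and Xiao (2025, Appendix A.1), applied to the quadratic model of $F$. They reach it by *assuming* equal signal fractions. Theorem 5 shows that it is exactly the condition under which (2) *produces* them.

The equivalence of the first two statements below is the classical formula for the $\ell_1$ logarithmic norm (see Söderlind, 2006). The third is the main aiming assumption of Jiang and Xiao for a quadratic with additive noise and no weight decay.

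**Lemma 4.** *Let $\sigma_k=1$ and $B=A^{-1}$. The following are equivalent:*

1. *condition (8) holds;*
2. *$B_{jj}\ge\sum_{k\ne j}|B_{jk}|$ for all $j$;*
3. *$\sum_ke_k(Ae)_k\big/\sqrt{1+(Ae)_k^2}\ge0$ for all $e$.*

*If they hold, then for every set $S$ and index $j$ there are $a_k\ge0$ with $\sum_{k\in S}a_k\le1$ such that*

$$(Ae)_j^2\le\sum_{k\in S}a_k(Ae)_k^2+C\|e\|\,\|e_{S^c}\|\qquad\text{for all }e. \tag{9}$$

*Proof.* Write $y=Ae$. To obtain statement 2 from statement 1, take $y_j=1$ and $y_k=-\epsilon\operatorname{sign}(B_{jk})$ for $k\ne j$, and let $\epsilon\downarrow0$.

If statement 2 holds and $\psi(y)=y/\sqrt{1+y^2}$, then
$$\langle By,\psi(y)\rangle\ge\sum_{j<k}|B_{jk}|\,\bigl(|y_j|-|y_k|\bigr)\bigl(\psi(|y_j|)-\psi(|y_k|)\bigr)\ge0,$$
which is statement 3. Scaling $e$ to infinity in statement 3 gives statement 1.

Inequality (9) is immediate if $j\in S$ or $S=\varnothing$. Otherwise let $J=S^c$. From $e=By$,
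$$y_J=Py_S+B_{JJ}^{-1}e_J,\qquad P=-B_{JJ}^{-1}B_{JS}.$$
We claim that each row of $P$ has $\ell_1$ norm at most one. Suppose first that the dominance in statement 2 is strict. A nonzero vector $w$ with $(Bw)_J=0$ then cannot attain its largest absolute entry in $J$. Thus $\|Pw_S\|_\infty\le\|w_S\|_\infty$ for all $w_S$. For the general case, apply this to $B+\epsilon I$ and let $\epsilon\downarrow0$.

Now (9) follows by Cauchy–Schwarz, with $a_k=|P_{jk}|$. ∎

### 3.2 The one-third law

**Theorem 5 (One-third law).** *Fix $A\succ0$ and $\sigma_1,\dots,\sigma_n>0$. The following are equivalent.*

**(a)** *The aiming condition (8) holds.*

**(b)** *For every problem satisfying Assumptions 1–2 with these $A$ and $\sigma_k$, and every $x_0$, almost surely every active coordinate satisfies*
$$\lim_{T\to\infty}\frac1{\log T}\sum_{t<T}\rho_{t,k}=\frac13.$$

**(c)** *For every such problem and every $x_0$, almost surely every active coordinate satisfies $|e_{T,k}|=T^{-1/2+o(1)}$.*

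*Proof.* For an active coordinate, Lemma 2 gives

$$3\sum_{t<T}\rho_{t,k}=\log e_{T,k}^{-2}+o(\log T)\ge(1-o(1))\log T. \tag{10}$$

The equality shows that (b) and (c) are equivalent.

Assume (a), with $\sigma_k=1$. Since $x_t\to x_*$, we have $\rho_{t,k}=(Ae_t)_k^2+o(D_t)$. By (9), the sequence $\phi_t=3\rho_{t,j}$ satisfies (7) with $\beta=1$. Lemma 3 gives $3\sum_{t<T}\rho_{t,j}\le(1+o(1))\log T$. Together with (10), this proves (b).

If (a) fails, Theorem 6 below provides a problem that violates (b). ∎

Suppose (8) holds and all coordinates are almost surely active. Since $G_{t,k}^2=M_{t,k}\rho_{t,k}$,

$$\frac1{\log T}\sum_{t<T}\|\nabla F(x_t)\|^2\longrightarrow\frac13\operatorname{Tr}\Sigma \tag{11}$$

almost surely. The convergence also holds in $L^1$, by Lemma 1 and $\|G_t\|^2\le CD_t$.

The Hessian does not appear in (11), although (8) allows arbitrarily bad conditioning. For example, $A_{jk}=r^{|j-k|}$ has a diagonally dominant inverse for every $r\in(0,1)$. For this quadratic with additive noise and $\Sigma=I$, the limit in (11) is $n/3$.

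By comparison, on the same problem the schedule $\alpha/t$ needs $2\alpha\lambda_{\min}(A)>1$ to achieve the rate $1/t$. The classical calculation of Chung (1954), applied to each eigenvalue $\lambda_i$ of $A$, then gives
$$\lim_{t\to\infty}t\,\mathbf E\|\nabla F(x_t)\|^2=\sum_i\frac{\alpha^2\lambda_i^2}{2\alpha\lambda_i-1}\ge\frac{n}{4\lambda_{\min}(A)}.$$
For $n\ge2$, this diverges as $r\to1$.

### 3.3 Analysis without aiming

When aiming fails, a coordinate can keep receiving a large signal from the others after its own error has become negligible. By (10), it then converges at a faster polynomial rate.

**Theorem 6.** *Let $A\succ0$ and $s\in\{-1,1\}^n$. Consider $F(x)=\frac12(x-x_*)^\top A(x-x_*)$ with $g_t=Ae_t+\xi_ts$, where the $\xi_t$ are independent fair signs. Define*

$$z=\operatorname*{argmin}\Bigl\{\tfrac12w^\top Aw-\langle s,w\rangle:\ s_kw_k\ge0\text{ for all }k\Bigr\},\qquad \kappa_k=(Az)_k^2.$$

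*For every $\epsilon>0$, there is a nonempty open set of initial points from which, with probability at least $1-\epsilon$, all coordinates are active and*

$$\frac1{\log T}\sum_{t<T}e_te_t^\top\to\frac13zz^\top,\qquad
\frac1{\log T}\sum_{t<T}\rho_{t,k}\to\frac{\kappa_k}3,\qquad
|e_{T,k}|=T^{-\kappa_k/2+o(1)}.$$

*We always have $\min_k\kappa_k=1$. If (8) fails for $\sigma_k=1$, then $\max_k\kappa_k>1$ for some $s$.*

The proof is in Appendix A.1.

**Example.** Take
$$A=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad s=(1,-1).$$
Then $z=(1,0)$ and $\kappa=(1,4)$. The two errors decay as $t^{-1/2+o(1)}$ and $t^{-2+o(1)}$. By (2) and the proof of Theorem 6, the optimal stepsizes decay as $t^{-1+o(1)}$ and $t^{-5/2+o(1)}$. No common schedule tracks both, even up to constant factors.

This example does not depend on correlated noise. Suppose the two coordinates receive independent fair signs, and put $y=Ae_t$ and $V_t=|e_{t,2}/e_{t,1}|$. When $D_t$ and $V_t$ are small, $y_2^2/y_1^2$ is close to $4$, so
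$$\mathbf E_tV_{t+1}=V_t\,\frac{1+y_1^2}{(1-y_1^2)(1+y_2^2)}\le V_t(1-y_1^2).$$
Both $D_t$ and $V_t$ are supermartingales until they leave this region. For small $D_0$ and $V_0$, they stay in it forever with probability close to one. On that event $\sum_tD_t=\infty$ forces $V_t\to0$. Then $\rho_{t,2}\sim4\rho_{t,1}$, and Lemma 2 gives the same exponents.

### 3.4 Regret for general blocks

We return to an arbitrary partition. Put
$$\omega_k=1+2\lambda_{\min}(\Sigma_{kk})/\sigma_k^2.$$
This equals $3$ for a single coordinate and $1+2/n_k$ for a block with isotropic noise.

**Theorem 7.** *Let $h_1,\dots,h_m>0$ satisfy $\operatorname{diag}(h_1I_{n_1},\dots,h_mI_{n_m})\preceq A$. Then, almost surely,*

$$\limsup_{T\to\infty}\frac1{\log T}\sum_{t<T}\bigl(F(x_t)-F(x_*)\bigr)\le\frac12\sum_{k=1}^m\frac{\sigma_k^2}{\omega_kh_k}.$$

*The same bound holds for the expected regret.*

*Proof.* If no block is active, the sum is finite. Otherwise, fix a set $S$ of active blocks. For $k\in S$,
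$$2\langle e_{t,k},G_{t,k}\rangle\le h_k\|e_{t,k}\|^2+\frac{M_{t,k}\pi_{t,k}}{h_k}.$$
For $k\notin S$, the left side is $O(\|e_t\|\,\|e_{t,k}\|)$. We sum over $k$ and use $\sum_kh_k\|e_{t,k}\|^2\le e_t^\top Ae_t$ and $\langle e_t,G_t\rangle=e_t^\top Ae_t+o(D_t)$. This gives
$$e_t^\top Ae_t\le\sum_{k\in S}\frac{M_{t,k}\pi_{t,k}}{h_k}+O\bigl(\|e_t\|\,\|e_{t,S^c}\|\bigr)+o(D_t).$$

For $k\in S$, we have $M_{t,k}\to\sigma_k^2$, $\liminf_t\omega_{t,k}\ge\omega_k$ and $\pi_{t,k}=O(D_t)$. So $\phi_t=e_t^\top Ae_t$ satisfies (7) with $a_k^S=\sigma_k^2/(\omega_kh_k)$. Since $F(x_t)-F(x_*)=\frac12\phi_t+o(D_t)$, Lemma 3 proves the almost sure bound.

The bound in expectation follows from $F(x_t)-F(x_*)\le CD_t$ and the uniform integrability in Lemma 1. ∎

We record two consequences for single-coordinate blocks.

**Distance to the target.** Taking $h_k=\mu$ gives
$$\limsup_{T\to\infty}\frac1{\log T}\sum_{t<T}\|e_t\|^2\le\frac{\operatorname{Tr}\Sigma}{3\mu^2}.$$
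By (11), equality holds when $A=\mu I$ and all coordinates are active.

**Comparison with implementable methods.** Under Gaussian noise of covariance $\Gamma\succ0$, a method that sees only gradients has regret constant at least $\frac12\operatorname{Tr}(A^{-1}\Gamma)$ for almost every target (Appendix A.2). The worst case over noise correlations is

$$\mathcal R=\max_{\Gamma\succeq0,\ \Gamma_{kk}=\sigma_k^2}\tfrac12\operatorname{Tr}(A^{-1}\Gamma)=\min_{0\prec\operatorname{diag}(h)\preceq A}\ \tfrac12\sum_k\frac{\sigma_k^2}{h_k}.$$

The equality is semidefinite duality, with dual constraint $\operatorname{diag}(1/h)\succeq A^{-1}$. Theorem 7 therefore says that **for every Hessian and every admissible noise, the regret constant of (2) is at most $\mathcal R/3$**.

For every $A$, this bound is tight within a factor $2/\pi$. Normalize $\sigma_k=1$ and let $s$ maximize $s^\top A^{-1}s$ over sign vectors. Optimality under a single sign flip gives $s_k(A^{-1}s)_k>0$, so $z=A^{-1}s$ in Theorem 6. The resulting regret constant is $\frac16s^\top A^{-1}s$. Nesterov (1998) proved that the maximum of a positive semidefinite quadratic form over sign vectors is at least $2/\pi$ times its semidefinite relaxation. Hence this constant is at least $\frac2\pi\cdot\frac{\mathcal R}3$.

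### 3.5 Limit law of the last iterate

For a block that asymptotically decouples from the others, we can dispense with time averaging.

**Theorem 8.** *Suppose block $k$ has size $d$, that $\Sigma_{kk}=(\sigma_k^2/d)I_d$, and that for some $a>0$,*
$$\nabla_kF(x)=a(x_k-x_{*,k})+o(\|x_k-x_{*,k}\|)\qquad\text{as }x\to x_*.$$
*Suppose also that the block is active with positive probability. Conditionally on that event,*

$$\frac{a^2}{\sigma_k^2}\,t\|e_{t,k}\|^2\ \Longrightarrow\ \frac d{\chi^2_{d+4}},\qquad
t\,\mathbf E\|e_{t,k}\|^2\to\frac d{d+2}\cdot\frac{\sigma_k^2}{a^2}.$$

An efficient estimator has the limit $\chi_d^2/d$ and the constant $\sigma_k^2/a^2$. So the gain from knowing the target is a factor of three for single coordinates, and it vanishes for large blocks.

The proof shows that $1/\|e_{t,k}\|^2$ behaves like a squared Bessel process of dimension $d+4$. Passing from such drift estimates to a gamma law by moments goes back to Lamperti (1962) and Klebaner (1989).

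*Proof.* Let $Y_t=d\sigma_k^2/(a^2\|e_{t,k}\|^2)$, and let $q$ be the $k$th unit vector in Section 2.1. As $x_t\to x_*$,
$$Y_t\pi_{t,k}=d+o(1),\qquad \mathbf E_tX'^2=\bigl(4/d+o(1)\bigr)\pi_{t,k},\qquad \mathbf E_t\zeta_t^{2+\nu}=o(\pi_{t,k}).$$

Call step $t$ *good* if $\zeta_t\le1/4$. On any other step, $|X|+X'^2\le C\zeta_t^{2+\nu}$. For each integer $j\ge1$, expansion (3) with $p=-j$ therefore gives

$$\mathbf E_t\bigl[Y_{t+1}^j-Y_t^j;\ \text{step }t\text{ is good}\bigr]=j\,Y_t^{j-1}\bigl(d+2j+2+o(1)\bigr). \tag{12}$$

If $\varepsilon_0$ is small, the $o(1)$ term is bounded on $\{D_t\le\varepsilon_0\}$.

Fix $t_0$ and condition on the past up to $x_{t_0}$, with $e_{t_0,k}\ne0$. Let $\Omega_t$ be the event that $D_i\le\varepsilon_0$ for $t_0\le i\le t$ and that steps $t_0,\dots,t-1$ are good. Put $\Omega_\infty=\bigcap_t\Omega_t$. Define $\widetilde Y_{t_0}=Y_{t_0}$. Let $\widetilde Y_{t+1}=Y_{t+1}$ if $\Omega_t$ occurs and step $t$ is good, and let $\widetilde Y_{t+1}=\widetilde Y_t$ otherwise. By (12),

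$$\mathbf E\widetilde Y_{t+1}^j-\mathbf E\widetilde Y_t^j=j\,\mathbf E\bigl[\widetilde Y_t^{j-1}(d+2j+2+o(1));\ \Omega_t\bigr]. \tag{13}$$

Induction on $j$ gives $\mathbf E\widetilde Y_t^j=O(t^j)$. Hence every power of $\widetilde Y_t/t$ is uniformly integrable. Outside $\Omega_\infty$, the sequence $\widetilde Y_t$ is eventually constant. Summing (13) and inducting again, we find that the limits $I_j=\lim_t\mathbf E[(Y_t/t)^j;\Omega_\infty]$ exist and satisfy
$$I_0=\mathbf P(\Omega_\infty),\qquad I_j=(d+2j+2)\,I_{j-1}.$$
This is the moment recursion of $\chi^2_{d+4}$, a law determined by its moments. Thus $Y_t/t\Rightarrow\chi^2_{d+4}$ conditionally on $\Omega_\infty$.

Now integrate over the past. Almost surely $D_t\to0$ and $\zeta_t\to0$. So, as $t_0\to\infty$, the events $\{e_{t_0,k}\ne0\}\cap\Omega_\infty$ increase to the event that block $k$ is active, up to a null set. This proves the limit law. The mean follows from Lemma 1 and $\mathbf E[1/\chi^2_{d+4}]=1/(d+2)$. ∎

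## 4. Conclusion

The sign aiming condition characterizes when the optimal stepsizes keep all coordinates on a common scale for every noise distribution. Under it, each signal fraction equals $1/(3t)$ in logarithmic average, whatever the conditioning. This supports the common schedule used in BCOS. Without it, the optimal stepsizes of different coordinates can decay with different exponents, although the regret bound $\mathcal R/3$ persists.

For coupled coordinates, our constants concern logarithmic time averages. We have not proved that $t\,\mathbf E\rho_{t,k}\to1/3$ under (8) without averaging.

## Appendix A

### A.1 Proof of Theorem 6

The optimality conditions for $z$ say that $s_k(Az)_k\ge1$, with equality when $z_k\ne0$. In particular $z\neq0$ and $\min_k\kappa_k=1$.

Suppose (8) fails. By Lemma 4, some row $j$ of $B=A^{-1}$ is not dominant. Choose $s_j=1$ and $s_kB_{jk}=-|B_{jk}|$ for $k\ne j$, so that $(Bs)_j<0$. If all $\kappa_k$ were $1$, then $z=Bs$, contradicting $s_jz_j\ge0$.

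It remains to prove the dynamical claims. After changing signs of coordinates, we may assume $s=\mathbf 1$. Put $\bar y=Az$, $S=\{k:z_k>0\}$ and $J=S^c$. We drop the index $t$ and mark the next iterate with $+$.

**Step 1: a scalar reference process.** With $y=Ae$, the iteration is $e_k^+=e_k(1-y_k\xi)/(1+y_k^2)$. Using the same signs, run
$$r^+=r\,\frac{1-r\xi}{1+r^2},\qquad r_0>0.$$
This is rule (2) for the scalar objective $r^2/2$.

Let $w=e/r$ and $\eta=Aw$, and start with all entries of $w$ positive. Let $\tau$ be the first time that $r\ge\varepsilon$ or $\|w-z\|\ge\varepsilon$. For small $\varepsilon$, both $r$ and $w$ stay positive through time $\tau$. In Steps 1–3 we work before $\tau$, and all constants depend only on $A$ and $z$.

From
$$\frac{w_k^+}{w_k}=\Bigl(1-\frac{(\eta_k-1)r\xi}{1-r\xi}\Bigr)\Bigl(1-\frac{(\eta_k^2-1)r^2}{1+r^2\eta_k^2}\Bigr)$$
we obtain

$$w_k^+=w_k-f_k\bigl[r\xi+(\bar y_k+2+O(\varepsilon))\,r^2\bigr],\qquad f_k:=w_k(\eta_k-1). \tag{14}$$

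**Step 2: coordinates outside the support.** Define
$$\delta=\eta_S-\mathbf 1,\qquad W=\sum_{j\in J}\bigl((\bar y_j-1)w_j+w_j^2\bigr),\qquad E=W+\varepsilon\|\delta\|.$$
Since $\delta=A_{SS}(w_S-z_S)+A_{SJ}w_J$, the distance $\|w-z\|$ is comparable to $\|\delta\|+\|w_J\|$. Moreover,
$$\eta_J=\bar y_J+A_{JS}A_{SS}^{-1}\delta+Kw_J,\qquad K=A_{JJ}-A_{JS}A_{SS}^{-1}A_{SJ}\succ0.$$
It follows that

$$f_S=\operatorname{diag}(z_S)\,\delta+O(\varepsilon\|\delta\|),\qquad \|f_J\|=O(E),\qquad \sum_{j\in J}f_j\ge cW-C\varepsilon\|\delta\|. \tag{15}$$

Let $U=\sum_{j\in J}w_j/(\bar y_j+2)$. For small $\varepsilon$, (14) and (15) give

$$\mathbf E_tU^+-U\le r^2\bigl(-cW+C\varepsilon\|\delta\|\bigr). \tag{16}$$

**Step 3: coordinates in the support.** Put $Q=A_{SS}\operatorname{diag}(z_S)$. By (14) and (15),
$$\delta^+=\delta-(r\xi+3r^2)Q\delta+r\xi\,O(E)+r^2O(E),\qquad W^+=W+r\xi\,O(E)+r^2O(E),$$
where the coefficients of $r\xi$ are known at time $t$.

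The matrix $Q$ is similar to a positive definite matrix. Let $\lambda_i>0$ be its eigenvalues and $v_i$ the coordinates of $\delta$ in an eigenbasis. Set $v=((v_i)_i,W)$, so that $E=O(\|v\|)$. For $\theta\in(0,1)$, define the Euclidean norms
$$N_i(v)=\bigl(v_i^2+\theta^2\|v\|^2\bigr)^{1/2}.$$
If $v=0$, then $w^+=w$, so assume $v\ne0$. Fix $i$ and write
$$v^+=a+h,\qquad a=\bigl(1-\lambda_i(r\xi+3r^2)\bigr)v,\qquad h=r\xi h_1+r^2h_2,$$
with $h_1$ known at time $t$. The $i$th entries of $h_1$ and $h_2$ are $O(E)$, and their other entries are $O(\|v\|)$. Thus $N_i(h_1)$ and $N_i(h_2)$ are $O(E+\theta\|v\|)$.

With $\langle\cdot,\cdot\rangle_i$ the inner product of $N_i$,
$$N_i(a+h)\le N_i(a)+\frac{\langle a,h\rangle_i}{N_i(a)}+\frac{N_i(h)^2}{2N_i(a)}.$$
For small $\varepsilon$, the vector $a$ is $v$ times a factor of at least $1/2$. Hence $a/N_i(a)=v/N_i(v)$ is known at time $t$, and $N_i(a)\ge\theta\|v\|/2$. Taking expectations gives

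$$\mathbf E_tN_i(v^+)-N_i(v)\le r^2\bigl(-3\lambda_i|v_i|+C\theta\|v\|+CE/\theta\bigr). \tag{17}$$

**Step 4: a supermartingale.** Let $V=\sum_iN_i(v)+\Lambda U$. By (16) and (17),
$$\mathbf E_tV^+-V\le r^2\Bigl[\bigl(-c+C\theta+C\varepsilon/\theta+C\Lambda\varepsilon\bigr)\|\delta\|+\bigl(C/\theta-c\Lambda\bigr)W\Bigr].$$
Choose $\theta$ small, then $\Lambda$ large, then $\varepsilon$ small. For some $c'>0$, we get
$$\mathbf E_tV^+\le V-c'r^2(\|\delta\|+W)\qquad\text{before }\tau.$$
With these choices fixed, $V$ is comparable to $\|w-z\|$ through time $\tau$.

Both $V_{t\wedge\tau}$ and $r_{t\wedge\tau}$ are nonnegative supermartingales. The maximal inequality gives $\mathbf P(\tau<\infty)\le C(V_0+r_0)/\varepsilon$. This is below $\epsilon$ for a small fixed $r_0$ and all positive $w_0$ close enough to $z$. These points $e_0=r_0w_0$ form the required open set.

On $\{\tau=\infty\}$, all coordinates are active. By supermartingale convergence, $V_t$ converges and $\sum_tr_t^2(\|\delta_t\|+W_t)<\infty$. Lemma 2, applied to the scalar process, gives $\sum_{t<T}r_t^2\sim\frac13\log T$. Therefore $\liminf_t(\|\delta_t\|+W_t)=0$, and so $V_t\to0$.

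We conclude that $e_t=r_t(z+o(1))$ and $\rho_{t,k}\sim\kappa_kr_t^2$. This gives the first two limits, and (10) gives the third. ∎

### A.2 The Cramér–Rao benchmark

The following almost sure bound is of a classical type (Lai and Robbins, 1979; Rissanen, 1986). We include a proof of the form used above.

**Proposition 9.** *Let $g_t=A(x_t-x_*)+\xi_t$, with independent $\xi_t\sim N(0,\Sigma)$ and $\Sigma\succ0$. Consider any method whose iterates depend on $x_*$ only through past gradients. For each $v\in\mathbf R^n$ and Lebesgue-almost every $x_*$, almost surely,*
$$\liminf_{T\to\infty}\frac1{\log T}\sum_{t<T}\langle v,\nabla F(x_t)\rangle^2\ge v^\top\Sigma v.$$

Coordinate vectors $v$ give the benchmark in Section 1.1. Summing over the columns of $A^{-1/2}$ gives the regret bound in Section 3.4.

*Proof.* Give $Ax_*$ the prior $N(0,\Sigma)$. Observing $g_t$ is equivalent to observing $Ax_*-\xi_t$. Put
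$$\vartheta=\langle v,Ax_*\rangle,\qquad Y_t=\vartheta-\langle v,\xi_t\rangle,\qquad p_t=\langle v,Ax_t\rangle.$$
The posterior mean of $\vartheta$ is $\hat\vartheta_t=(t+1)^{-1}\sum_{i<t}Y_i$.

For a predictable sequence $a_t$, let $\ell_T(a)=\sum_{t<T}\bigl[(Y_t-a_t)^2-(Y_t-\vartheta)^2\bigr]$. Applying (M2) conditionally on $x_*$ gives
$$\ell_T(a)=(1+o(1))\sum_{t<T}(a_t-\vartheta)^2+O(1).$$
Applying (M2) in the filtration of the observations shows that
$$\ell_T(p)-\ell_T(\hat\vartheta)=\sum_{t<T}(p_t-\hat\vartheta_t)^2-2\sum_{t<T}(p_t-\hat\vartheta_t)(Y_t-\hat\vartheta_t)$$
is bounded below almost surely.

Finally, the squared running means of independent $N(0,s^2)$ variables sum to $(s^2+o(1))\log T$ almost surely (Lai and Robbins, 1979). Hence $\sum_{t<T}(\hat\vartheta_t-\vartheta)^2=(v^\top\Sigma v+o(1))\log T$. Since $p_t-\vartheta=\langle v,\nabla F(x_t)\rangle$, the claim holds almost surely under the prior. Fubini's theorem completes the proof. ∎
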